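\documentclass{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\allowdisplaybreaks

\title{The Plug-In Bandwidth as a Continuity Correction:\\ Edgeworth Expansion of the Kernel Density Estimator without Cram\'er's Condition and Its Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks what happens to the lattice structure of a kernel density estimator, such as the one with the uniform kernel, when its bandwidth is estimated. For a kernel of order $L$ on $\R^d$ and a root-$n$ global plug-in bandwidth, the answer changes at $d=2L$. When $d<2L$, estimating the bandwidth removes the lattice. The Standardised and Studentised estimators then have smooth Edgeworth expansions with error $o\{(nh_0^d)^{-1}\}$ in total variation, where $h_0$ is the optimal bandwidth. This holds for every bounded, even, compactly supported Borel kernel, with no continuity and no Cram\'er condition. For step kernels we find the lattice term in every dimension: it disappears for $d<2L$, is damped by an explicit Gaussian convolution for $d=2L$, and keeps its full amplitude for $d>2L$. The known second-order equivalence of the plug-in and optimal bandwidths therefore fails for these kernels, and in low dimensions it fails in favour of the plug-in method. For the uniform kernel on the line, the coverage error of the two-sided interval is of order $n^{-2/5}$ when $h_0$ is known and $O(n^{-3/5})$ when it is estimated.
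\end{abstract}

\section{Introduction}

The kernel density estimator (KDE) is a local average, and inference based on it usually relies on a normal approximation. The accuracy of this approximation is governed by the effective sample size $N=nh^d$, where $h$ is the bandwidth and $d$ the dimension. Hall (1991) derived Edgeworth expansions of the Standardised and Studentised KDE, and Calonico et al.\ (2018) used such expansions to compare methods of bias correction. In both studies the bandwidth is deterministic.

In applications the bandwidth is estimated. Hall and Kang (2001) showed that a global plug-in bandwidth $\hat h$ and the optimal bandwidth $h_0$ give the same distribution up to $o(N^{-1/2})$. Imai and Nishiyama (2022) extended this equivalence to kernels of any order $L$. They also carried the expansion of the Standardised estimator to $o(N^{-1})$, found a plug-in term of order $n^{-(L+1)/(2L+1)}$, and gave formal expansions that include the pilot bandwidth and Studentisation. They work with $d=1$, and assume that the kernel is twice continuously differentiable and satisfies a Cram\'er condition. Their Remark 8 notes that this excludes the uniform kernel, and points to the usual methods for lattice variables in that case.

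With a deterministic bandwidth, those methods add a sawtooth term of order $N^{-1/2}$ (Esseen, 1945). It is the term that makes the coverage of binomial confidence intervals oscillate (Brown et al., 2002). We ask whether it is still present once the bandwidth has been estimated. A comparison of scales suggests that it need not be. With the uniform kernel, KDE is proportional to a count of order $N$ divided by $n\hat h^d$. Neighbouring values of the count differ by a relative amount $N^{-1}$, while the denominator has relative error $n^{-1/2}$. The second quantity dominates exactly when $d<2L$.

This paper makes three contributions. First, we prove that for $d<2L$ the plug-in KDE has a smooth Edgeworth expansion to $o(N^{-1})$ without any regularity of the kernel. The expansion holds uniformly over all Borel sets, and it covers Studentisation and the effect of the pilot bandwidth. Second, for step kernels we derive the lattice term in every dimension, which shows that the condition $d<2L$ is sharp. Third, we obtain the exact constants in the coverage error, the total variation distance from normality, and the distance between the plug-in and optimal-bandwidth distributions.

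The smoothing of a lattice by noise is an old idea. Singh (1981) and Lahiri (1993) add the noise artificially, and Bobkov and Marsiglietti (2019) study the densities of lattice sums perturbed in this way. Smoothing that arises within a statistic is studied by Decrouez and Hall (2013) for sums of independent lattice means, and by Zhang and Xia (2022) for network moments. The difficulty here is that the noise also determines which observations are counted. For the uniform kernel, a relative change of $n^{-1/2}$ in the bandwidth changes the Standardised estimator by an amount with standard deviation of order $n^{-1/4}$. For $d<2L$ this exceeds every correction term in the expansion, so the estimator cannot be linearised in $\hat h-h_0$. We show instead that $\hat h$ has a smooth conditional density given the local data \emph{rescaled by $\hat h$ itself}. The proof uses integration by parts of Malliavin type; see Bally and Caramellino (2016) for this technique in Edgeworth expansions of sums. For intermediate frequencies we borrow the block argument of Callaert et al.\ (1980) and Nishiyama and Robinson (2000).

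Section 2 introduces the estimator and reviews the case of a deterministic bandwidth. Section 3 states the main results, and Section 4 discusses their scope. All proofs are in the appendices.

\section{The Estimator and Its Known Properties}

\subsection{Estimator and Optimal Bandwidth}

\begin{assumption}\label{A1}
$X_1,\dots,X_n$ are independent with density $f$ on $\R^d$. The density is $C^\infty$, it and each of its partial derivatives are bounded and square integrable, and $f(x)>0$ at the fixed point $x$.
\end{assumption}

\begin{assumption}\label{A2}
$K$ is a bounded, even Borel function supported in the unit ball. It is of order $L$: $\int K=1$, its moments of degrees $1,\dots,L-1$ vanish, and some moment of degree $L$ does not.
\end{assumption}

KDE is $\hat f_h(x)=(nh^d)^{-1}\sum_iK((X_i-x)/h)$. Put $R(K)=\int K^2$ and
\[
D=\sum_{|\alpha|=L}\frac{\int u^\alpha K(u)du}{\alpha!}\,\partial^\alpha,\qquad g=D^2f,\qquad I=\int(Df)^2=\int fg .
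\]
Here $L$ is even, and $I>0$ by Plancherel's theorem. The asymptotic mean integrated squared error is minimised by
\[
h_0=\Bigl(\frac{d\,R(K)}{2LIn}\Bigr)^{1/(2L+d)} .
\]
From now on $h=h_0$, $N=nh^d$ and $\theta=\E\hat f_{h}(x)$. We write other bandwidths as $he^t$ and define
\[
K_t(y)=K\Bigl(\frac{y-x}{he^t}\Bigr),\quad A_t=\sum_iK_t(X_i),\quad B_t=\sum_iK_t(X_i)^2,\quad \sigma_t^2=\Var A_t,\quad \mu_t=N\theta e^{dt}.
\]
Then $\sigma_0^2\sim NR(K)f(x)$. The Standardised and Studentised versions of $\sqrt{n(he^t)^d}\,\{\hat f_{he^t}(x)-\theta\}$ are
\[
S(t)=\frac{A_t-\mu_t}{\sigma_0e^{dt/2}},\qquad T(t)=\frac{A_t-\mu_t}{(B_t-A_t^2/n)^{1/2}},
\]
with $T(t)=0$ if the denominator vanishes. The letter $U$ stands for either $S$ or $T$.

\subsection{Plug-In Bandwidth}

Let $H_b=b^{-d}H(\cdot/b)$ and $G=D^2H_b$. We use the estimator of Hall and Marron (1987),
\[
\hat I=\binom n2^{-1}\sum_{i<j}G(X_i-X_j),\qquad \hat h=\Bigl(\frac{d\,R(K)}{2L|\hat I|n}\Bigr)^{1/(2L+d)},
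\]
with $\hat h=1$ if $\hat I=0$. Put $\hat\delta=\log(\hat h/h)$ and $U_{PI}=U(\hat\delta)$. For $d=1$, $S_{PI}$ and $T_{PI}$ are the statistics of Imai and Nishiyama (2022).

\begin{assumption}\label{A3}
$H$ is an even Schwartz kernel of order $L_p$, and $b\asymp n^{-\nu}$ with $1/(2L_p)<\nu<1/(4L+2d)$.
\end{assumption}

\begin{remark}
The MSE-optimal rate $\nu=2/(4L+2L_p+d)$ is allowed when $L_p>2L+3d/2$. Since $L_p$ is even, for $d=1$ this is the condition under which Imai and Nishiyama (2022) prove second-order equivalence. It includes the case $L=2$, $L_p=6$ of Hall and Kang (2001). Our smoothness conditions on $f$ and $H$ are stronger than theirs.
\end{remark}

Define
\[
\psi(y,y')=\frac{I-G(y-y')}{(2L+d)I},\qquad Y=\sqrt n\binom n2^{-1}\sum_{i<j}\psi(X_i,X_j),\qquad
\delta(y)=-\frac{\log\{1-(2L+d)y/\sqrt n\}}{2L+d}.
\]
Then $\hat\delta=\delta(Y)$ when $\hat I>0$, and $Y$ is asymptotically $N(0,\sigma_{PI}^2)$, where
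\[
\sigma_{PI}=\frac{2\{\Var g(X_1)\}^{1/2}}{(2L+d)I}>0
\]
(Lemma \ref{L1}). Throughout, $M=n^\varepsilon$ for a sufficiently small fixed $\varepsilon>0$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. The positive constants $C,c$ may change from line to line, and the exponents in $M^C$ and $n^{-c}$ never depend on $\varepsilon$.

To describe the data near $x$, take a smooth $\rho:\R^d\to[0,1]$ equal to $1$ for $|u|\le3$ and to $0$ for $|u|\ge4$. Put $\varpi(u)=\rho(u)(1,u)\in\R^{d+1}$ and
\[
\Pi_0=\bigl(\varpi((X_i-x)/h)\bigr)_{i\le n},\qquad \Pi_1=\bigl(\varpi((X_i-x)/\hat h)\bigr)_{i\le n}.
\]
The pair $(A_t,B_t)$ is a Borel function of $(t,\Pi_0)$ for $|t|\le1$, and $(A_{\hat\delta},B_{\hat\delta})$ is a Borel function of $\Pi_1$. The next proposition takes the place of Cram\'er's condition.

\begin{proposition}[Conditional Density of the Plug-In Bandwidth]\label{P1}
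Under Assumptions \ref{A1}--\ref{A3} there is a random variable $\chi\in[0,1]$, vanishing when $|Y|\ge M$, such that $\E(1-\chi)$ is negligible and the following holds. For $j=0,1$, the measure $\E[\chi1\{Y\in\cdot\}\mid\Pi_j]$ almost surely has a smooth density $\mathfrak f_j(y\mid\Pi_j)$, and
\[
\E\sup_y|\partial_y^k\mathfrak f_j(y\mid\Pi_j)|=O(1)\qquad\text{for every }k\ge0 .
\]
\end{proposition}
\noindent Appendix A.1 contains the proof.

\subsection{Expansions with a Deterministic Bandwidth}

Let $\xi_t(y)=\{K_t(y)-\E K_t(X_1)\}/\sigma_t$ and $\kappa_j=n\E\xi_0(X_1)^j=O(N^{1-j/2})$. Under a Cram\'er condition, the terms of orders $N^{-1/2}$ and $N^{-1}$ in the expansion of $\P(U(0)\le z)$ are $\phi(z)p_U(z)$ and $\phi(z)q_U(z)$ (Hall, 1991), where
\begin{align*}
p_S(z)&=-\frac{\kappa_3}6(z^2-1),& q_S(z)&=-\frac{\kappa_4}{24}(z^3-3z)-\frac{\kappa_3^2}{72}(z^5-10z^3+15z),\\
p_T(z)&=\frac{\kappa_3}6(2z^2+1),& q_T(z)&=\frac{\kappa_4}{12}(z^3-3z)-\frac{\kappa_3^2}{18}(z^5+2z^3-3z).
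\end{align*}
We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The Cram\'er condition fails for the following kernels.

\begin{assumption}[Step Kernel]\label{A4}
For some $\lambda>0$, $K/\lambda$ is a finite integer combination of indicators of bounded convex sets, and the values it takes on sets of positive measure have greatest common divisor $1$. When $U=T$, we require a uniform kernel, that is, $K/\lambda$ is a single indicator.
\end{assumption}

Step kernels exist for every $d$ and every even $L$. In one dimension, solve the moment equations using $L/2$ symmetric intervals with rational endpoints; in higher dimensions, take products.

Under Assumption \ref{A4}, $A_t\in\lambda\mathbb Z$. For $|t|\le1$, the events $\{U(t)\le z\}$ and $\{A_t\le a_t(z)\}$ agree outside a set of negligible probability, where
\begin{equation}\label{thr}
a_t(z)=\mu_t+z\sigma_0e^{dt/2}\quad(U=S),\qquad
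a_t(z)=\frac{\mu_t+\lambda z^2/2+z(\lambda\mu_t-\mu_t^2/n+\lambda^2z^2/4)^{1/2}}{1+z^2/n}\quad(U=T).
\end{equation}
For $T$ this holds because $B_t=\lambda A_t$, so that $T(t)$ increases with $A_t\in(0,n\lambda)$. Let $Q_0(w)=\lfloor w\rfloor-w+1/2$. The following is the expansion of Esseen (1945) in the form we need.

\begin{proposition}[Lattice Expansion]\label{P2}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A4}, uniformly in $z\in\R$ and $|t|\le2M/\sqrt n$,
\[
\P(U(t)\le z)=\Phi(z)+\phi(z)\Bigl\{p_U(z)+\frac\lambda{\sigma_0}Q_0\Bigl(\frac{a_t(z)}\lambda\Bigr)\Bigr\}+O\{M^C(N^{-1}+n^{-1/2})\}.
\]
\end{proposition}
\noindent Since the summands form a triangular array, we include a proof in Appendix A.2.

\section{Main Results}

\subsection{Edgeworth Expansion for Arbitrary Kernels when $d<2L$}

Define
\[
\beta_0(t)=\E\psi(X_1,X_2),\quad \beta_1(t)=2\E[\psi(X_1,X_2)\xi_t(X_1)],\quad \beta_2(t)=\E[\psi(X_1,X_2)\xi_t(X_1)\xi_t(X_2)],
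\]
and $m(t)=(\E A_t-\mu_t)/\sigma_t$. Put $r(t)=\sigma_t/(\sigma_0e^{dt/2})$ if $U=S$, and $r(t)=1$ if $U=T$. These functions are smooth even when $K$ is not, as the substitution $y=x+he^tu$ shows. Write $\beta_j=\beta_j(0)$, and let a dot denote the derivative at $t=0$. With the Hermite polynomials $\He_j=(-1)^j\phi^{(j)}/\phi$ and $\He_{-1}=0$, set
\[
\mathfrak p_U=-\sum_{j=0}^2\bigl\{(\dot\beta_j+j\dot r\beta_j)\He_{j-1}+\dot m\beta_j\He_j+\dot r\beta_j\He_{j+1}\bigr\},\qquad
F_U=\Phi+\phi\,(p_U+q_U+\mathfrak p_U).
\]

\begin{theorem}[Expansion without Cram\'er's Condition]\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold and $d<2L$. For $U\in\{S,T\}$ and every $\epsilon>0$,
\[
\sup_{\mathcal B\ \mathrm{Borel}}\Bigl|\P(U_{PI}\in\mathcal B)-\int_{\mathcal B}dF_U\Bigr|=O\bigl(n^\epsilon\{N^{-3/2}+(nN)^{-1/2}\}\bigr).
\]
In particular, the left-hand side is $o(N^{-1})$.
\end{theorem}
\noindent The proof is in Appendix A.3. The condition $d<2L$ always holds for $d\le3$. Besides step kernels, the theorem covers the Epanechnikov and triangular kernels, which are not continuously differentiable.

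\begin{remark}\label{R:size}
The same substitution gives $\dot r\to0$, $\dot m\to Df(x)\{dL/(2If(x))\}^{1/2}$ and
\[
\beta_1=-\Bigl\{\frac{2(g(x)-I)}{(2L+d)I}\sqrt{\frac{f(x)}{R(K)}}+o(1)\Bigr\}\sqrt{\frac{h^d}n},\qquad
\dot\beta_1=\frac d2\beta_1+o\Bigl(\sqrt{\frac{h^d}n}\Bigr).
\]
Moreover, $\beta_2$ and $\dot\beta_2$ are $O(h^dn^{-1}b^{-2L-d})=o(\sqrt{h^d/n})$. For $d=1$ and $U=S$, the terms with $j=1$ agree to leading order with the plug-in terms in Theorem 3.1 of Imai and Nishiyama (2022). The terms with $j=0$ come from the bias of $\hat I$, which is $O(b^{L_p})$. They do not appear in that paper, but in general they must be kept. For $d=1$, $L=2$, $L_p=6$ and the MSE-optimal $b$, the order of $\beta_0$ is $n^{-4/7}$.
\end{remark}

Even polynomials cancel in two-sided probabilities. Theorem \ref{T1} therefore gives, for $d<2L$ and $z>0$,
\begin{equation}\label{cov}
\P(|T_{PI}|\le z)-\{2\Phi(z)-1\}=2\phi(z)\{q_T(z)-(\dot m\beta_1+\dot\beta_2)z\}+o(N^{-1})=O\bigl(N^{-1}+\sqrt{h^d/n}\bigr).
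\end{equation}

\subsection{The Lattice Term in Every Dimension}

The asymptotic standard deviation of $\mu_{\hat\delta}$, measured in lattice steps, is
\[
\omega_n=\frac{d\,\sigma_{PI}f(x)}\lambda\,\frac N{\sqrt n}.
\]
It is a constant multiple of $n^{(2L-d)/(4L+2d)}$. For $0<\omega<\infty$ and a standard normal variable $\mathcal N$, put
\[
Q_\omega(w)=\E Q_0(w+\omega\mathcal N)=\sum_{k\ge1}e^{-2\pi^2k^2\omega^2}\,\frac{\sin2\pi kw}{\pi k},
\]
and let $Q_\infty=0$.

\begin{theorem}[Lattice Expansion with the Plug-In Bandwidth]\label{T2}
Under Assumptions \ref{A1}--\ref{A4}, for every $d\ge1$ there is $c>0$ such that, uniformly in $z\in\R$,
\[
\P(U_{PI}\le z)=\Phi(z)+\phi(z)\Bigl\{p_U(z)+\frac\lambda{\sigma_0}Q_{\omega_n}\Bigl(\frac{a_0(z)}\lambda\Bigr)\Bigr\}+O(N^{-1/2}n^{-c}).
\]
\end{theorem}
\noindent The proof is in Appendix A.4.

\subsection{Comparison of the Plug-In and Optimal Bandwidths}

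Let $\omega=\lim\omega_n\in[0,\infty]$ and $\Delta=2\sup_wQ_\omega(w)$. This is the fraction of the sawtooth's amplitude that survives bandwidth selection:
\[
\Delta=0\ \text{ if }d<2L,\qquad 0<\Delta<1\ \text{ if }d=2L,\qquad \Delta=1\ \text{ if }d>2L .
\]

\begin{corollary}[Exact Constants]\label{C1}
Let Assumptions \ref{A1}--\ref{A4} hold, and put $\lambda_*=\lambda\{R(K)f(x)\}^{-1/2}$.
\begin{enumerate}
\item[(i)] Second-order equivalence fails in every dimension:
\[
\sqrt N\sup_z|\P(U_{PI}\le z)-\P(U(0)\le z)|\to\frac{\lambda_*}{2\sqrt{2\pi}} .
\]
\item[(ii)] For each $z>0$,
\begin{align*}
\limsup_{n\to\infty}\sqrt N\,\bigl|\P(|U(0)|\le z)-\{2\Phi(z)-1\}\bigr|&=\lambda_*\phi(z),\\
\limsup_{n\to\infty}\sqrt N\,\bigl|\P(|U_{PI}|\le z)-\{2\Phi(z)-1\}\bigr|&=\Delta\,\lambda_*\phi(z).
\end{align*}
\item[(iii)] $\sup_{\mathcal B}|\P(S_{PI}\in\mathcal B)-\P(\mathcal N\in\mathcal B)|\to\Delta$. The same distance for $S(0)$ is identically $1$.
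\end{enumerate}
\end{corollary}
\noindent The proof is in Appendix A.5. By (iii), the conclusion of Theorem \ref{T1} holds for all kernels satisfying Assumption \ref{A2} if and only if $d<2L$.

\subsection{Special Case: The Uniform Kernel}

Let $K$ be uniform on the unit ball, so that $L=2$. By \eqref{cov} and Corollary \ref{C1}, the two-sided Studentised interval for $\theta$ has the following coverage error. Entries without $O(\cdot)$ are exact orders in the sense of Corollary \ref{C1}(ii).
\begin{center}
\begin{tabular}{l|ccccc}
 & $d=1$ & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\ \hline
$h_0$ known & $n^{-2/5}$ & $n^{-1/3}$ & $n^{-2/7}$ & $n^{-1/4}$ & $n^{-2/(d+4)}$\\
$h_0$ estimated & $O(n^{-3/5})$ & $O(n^{-2/3})$ & $O(n^{-4/7})$ & $n^{-1/4}$ & $n^{-2/(d+4)}$
\end{tabular}
\end{center}
For $d\ge5$ the two constants are equal. For $d=4$ the plug-in constant is smaller, and $\omega=f(x)\{\Var g(X_1)\}^{1/2}\lambda^{-1/2}I^{-3/2}$. In the critical dimension, therefore, the damping is strong where the density is high and weak in the tails.

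\section{Discussion and Conclusions}

For smooth kernels, bandwidth selection adds small terms to the Edgeworth expansion. For step kernels it can also remove a larger one. When $d<2L$, the plug-in bandwidth acts as a randomised continuity correction supplied by the data, and both the Cram\'er condition and the smoothness of the kernel become unnecessary.

The results have two limits. First, as in Hall and Kang (2001) and Imai and Nishiyama (2022), the statistics are centred at $\E\hat f_{h_0}(x)$, so smoothing bias is not addressed. Second, the critical dimension $2L$ is proved for root-$n$ plug-in rules. We expect noisier selectors, such as cross-validation, to have a different threshold, but we have not proved this.

\appendix

\section{Proofs of the Results}

We take $n$ large throughout. Put
\[
Z_t=\sum_i\xi_t(X_i),\qquad W_t=\sqrt N\Bigl\{\sum_i\xi_t(X_i)^2-1\Bigr\},\qquad \Lambda_\Theta(t,u)=\E[\Theta e^{iu_1Z_t+iu_2W_t}]
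\]
for a random variable $\Theta$ and $u\in\R^2$. Then
\begin{equation}\label{ST}
S(t)=r(t)\{Z_t+m(t)\},\qquad T(t)=\{Z_t+m(t)\}\bigl(1+W_t/\sqrt N-Z_t^2/n\bigr)^{-1/2}.
\end{equation}
We write $a(t)=O_2(\epsilon_n)$ if $a$ and its first two derivatives are $O(M^C\epsilon_n)$, uniformly on $[-1,1]$ and in any other parameters. Fix a smooth $\chi_1:\R\to[0,1]$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Lemmas \ref{L1}--\ref{L4} are proved in Appendix B, independently of this appendix.

Let $\psi(y,y')=\beta_0+\psi_1(y)+\psi_1(y')+\psi_2(y,y')$ be the Hoeffding decomposition. Since $\E G(y-X_1)=(H_b*g)(y)$, the function $\psi_1$ and each of its derivatives are bounded, and differ uniformly by $O(b^{L_p})$ from $(I-g)/\{(2L+d)I\}$ and its derivatives. Let $\|\varphi\|_*=\max_{|\alpha|\le2}h^{|\alpha|}\sup|\partial^\alpha\varphi|$. Assumption \ref{A3} gives $h\le b$ and
\begin{equation}\label{psi}
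\beta_0=O(n^{-1/2-c}),\qquad \|\psi\|_*+\|\psi_2\|_*=O(b^{-2L-d})=O(n^{1/2-c}).
\end{equation}

\subsection{Proof of Proposition \ref{P1}}

We construct a motion of the sample that changes $Y$ at unit speed and leaves $\Pi_j$ fixed. Observations away from $x$ are moved to change the bandwidth. For $j=1$, those near $x$ are dilated along with it.

By Lemma \ref{L1}(a) there is a closed ball, not containing $x$, on which $f>0$ and $\nabla g\ne0$. Take a smooth $\rho_0\ge0$, not identically zero, supported in this ball. Define
\[
v_0=-\rho_0\nabla g,\qquad v_1(y)=(y-x)\rho\Bigl(\frac{y-x}{2h}\Bigr),\qquad \mathcal V_j=\frac1{\sqrt n}\sum_iv_j(X_i)\cdot\nabla_{X_i}.
\]
The two fields have disjoint supports, on which $f$ is bounded away from zero. For functions $\Xi,F$ of the sample that are bounded and have bounded derivatives, integration by parts gives
\begin{equation}\label{ibp}
\E[\Xi\,\mathcal V_jF]=-\E[F(\mathcal V_j\Xi+\ell_j\Xi)],\qquad \ell_j=\frac1{\sqrt n}\sum_i\frac{\operatorname{div}(fv_j)}f(X_i).
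\end{equation}
Call a smooth function of the sample \emph{tame} if it and each of its iterated derivatives under $\mathcal V_0,\mathcal V_1$ are bounded in every $L^p$, $p<\infty$, uniformly in $n$. Tameness is preserved by sums, by products, and by composition with bounded smooth functions whose derivatives are bounded uniformly in $n$.

The $\ell_j$ are tame. Indeed, their summands are centred and bounded, and the iterated derivatives of the summands along $v_0,v_1$ are bounded.

We next show that $Y$ is tame. A $k$-fold derivative of $Y$ is $n^{(1-k)/2}$ times a $U$-statistic. Its kernel is a finite linear combination of terms
\[
\nabla^lG(y-y')\bigl[w_1(y)-w_1(y'),\dots,w_l(y)-w_l(y')\bigr],\qquad 1\le l\le k,
\]
where each $w_i$ has the form $(v_j\cdot\nabla)^av_j$. These fields are Lipschitz uniformly in $n$. Since $|y|^l|\nabla^lG(y)|\le Cb^{-2L-d}$, the kernel is $O(n^{1/2-c})$. This settles $k\ge2$. For $k=1$, Lemma \ref{L1}(b) gives $\|\mathcal V_jY-\E\mathcal V_jY\|_p=O(n^{-c})$, and $\E\mathcal V_jY=2\int f\,v_j\cdot\nabla\psi_1$ is bounded. The case $k=0$ is Lemma \ref{L1}(c). Moreover,
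\[
\E\mathcal V_0Y\to c_0=\frac2{(2L+d)I}\int f\rho_0|\nabla g|^2>0 .
\]

Let $\chi=\chi_1(Y/M)\chi_2(\mathcal V_0Y)$, where $\chi_2:\R\to[0,1]$ is smooth, $0$ below $c_0/3$ and $1$ above $c_0/2$. Then $\chi$ is tame, and $\E(1-\chi)$ is negligible by Markov's inequality. By composition we obtain tame variables $\Omega,\vartheta$ which, on a neighbourhood of the support of $\chi$, satisfy
\[
\Omega=1/\mathcal V_0Y,\qquad \vartheta=\sqrt n\,\delta'(Y)=\{1-(2L+d)Y/\sqrt n\}^{-1}.
\]
Set
\[
\mathcal M_0=\Omega\mathcal V_0,\qquad \mathcal M_1=\vartheta\mathcal V_1+\Omega(1-\vartheta\mathcal V_1Y)\mathcal V_0 .
\]
On the support of $\chi$ we have $\mathcal M_jY=1$ and $\mathcal M_0\Pi_0=0$. We also have $\mathcal M_1\Pi_1=0$ there. If $|X_i-x|\le6h$, then $\mathcal M_1(X_i-x)=\delta'(Y)(X_i-x)$ and $\mathcal M_1\hat h=\delta'(Y)\hat h$, so $\mathcal M_1$ annihilates $(X_i-x)/\hat h$. Otherwise $|X_i-x|/\hat h>4$, and $\varpi$ vanishes nearby.

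Apply \eqref{ibp} $k$ times. For bounded smooth $F$ with bounded derivatives,
\[
(is)^k\E[\chi F(\Pi_j)e^{isY}]=\E[\chi\,\mathcal M_j^k\{F(\Pi_j)e^{isY}\}]=\E[\Xi_{jk}F(\Pi_j)e^{isY}],
\]
where $\Xi_{jk}$ is tame and does not depend on $F$ or $s$. Hence $(is)^k\E[\chi e^{isY}\mid\Pi_j]=\E[\Xi_{jk}e^{isY}\mid\Pi_j]$ almost surely. With a regular conditional distribution both sides are continuous in $s$, so the identity holds for all $s$ simultaneously. Therefore
\[
\E\sup_s|s|^k\bigl|\E[\chi e^{isY}\mid\Pi_j]\bigr|\le\E|\Xi_{jk}|=O(1)
\]
for every $k$, and Fourier inversion completes the proof. \qed

\medskip
We record a consequence. Insert the inversion integral for $\mathfrak f_0$ into $\E[\chi F(Y,\Pi_0)]$, discard $|s|>M$, and remove $\chi$. Uniformly over Borel functions $F$ with $|F|\le n$,
\begin{equation}\label{inv}
\E F(Y,\Pi_0)=\frac1{2\pi}\int_{-M}^M\int_{-M}^Me^{-isy}\,\E[F(y,\Pi_0)e^{isY}]\,ds\,dy+\text{negligible}.
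\end{equation}
In applying \eqref{inv} we specify $F$ for $|y|\le M$ and set it to zero elsewhere.

By Lemma \ref{L1}(d) there is a constant $C_0$ such that, for each $|t|\le1$, we have $|U(t)|\le M$ and $A_t/N,\ (B_t-A_t^2/n)/N\in[1/C_0,C_0]$ outside an event of uniformly negligible probability. Apply \eqref{inv} to the indicator of the exceptional event at $t=\delta(y)$. It follows that $\P(|U_{PI}|>M)$ and $\P(\mathcal E^c)$ are negligible, where
\[
\mathcal E=\bigl\{A_{\hat\delta}/N,\ (B_{\hat\delta}-A_{\hat\delta}^2/n)/N\in[1/C_0,C_0]\bigr\}
\]
is determined by $\Pi_1$.

\subsection{Proof of Proposition \ref{P2}}

It suffices to consider $|z|\le M$, since the tails are negligible. Assumption \ref{A4} implies $\int\{1-\cos(vK(u)/\lambda)\}du\ge cv^2$ for $|v|\le\pi$. Hence
\[
|\E e^{ivK_t(X_1)/\lambda}|^2\le1-2\P(K_t(X_2)=0)\,\E[1-\cos(vK_t(X_1)/\lambda)]\le1-ch^dv^2 ,
\]
and so $|\E e^{i\tau Z_t}|\le e^{-c\tau^2}$ for $|\tau|\le\pi\sigma_t/\lambda$. Put $\epsilon_n=N^{-1}+n^{-1/2}$. For $|\tau|\le M$, Taylor's theorem gives
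\[
\E e^{i\tau Z_t}=e^{-\tau^2/2}\{1+\kappa_3(i\tau)^3/6\}+O(M^C\epsilon_n),
\]
since $|\xi_t|\le CN^{-1/2}$ and $n\E\xi_t^3=\kappa_3+O(|t|)$. With $w_k=(\lambda k-\E A_t)/\sigma_t$, inversion on the lattice yields
\[
\P(A_t=\lambda k)=\frac\lambda{\sigma_t}\Bigl[\phi(w_k)\Bigl\{1+\frac{\kappa_3}6\He_3(w_k)\Bigr\}+O(M^C\epsilon_n)\Bigr].
\]
Sum over $|w_k|\le2M$, $\lambda k\le a$, by the midpoint rule. The last cell ends at $\lambda(\lfloor a/\lambda\rfloor+1/2)=a+\lambda Q_0(a/\lambda)$. Thus, with $w=(a-\E A_t)/\sigma_t$,
\begin{equation}\label{lat}
\P(A_t\le a)=\Phi(w)+\phi(w)\{p_S(w)+\lambda\sigma_t^{-1}Q_0(a/\lambda)\}+O(M^C\epsilon_n).
\end{equation}
For a uniform kernel, $\sigma_0^2=\lambda\mu_0-\mu_0^2/n$ and $\kappa_3=\lambda/\sigma_0+O(n^{-1/2})$. For $|z|\le M$ and $|t|\le2M/\sqrt n$, \eqref{thr} therefore gives
\begin{equation}\label{thr2}
\begin{split}
a_t(z)&=\mu_t+z\sigma_0+1\{U=T\}\lambda z^2/2+O(M^C\sqrt N\epsilon_n),\\
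\partial_ta_t(z)&=dNf(x)\{1+O(M^Cn^{-c})\}.
\end{split}
\end{equation}
Both $m(t)$ and $\sigma_t/\sigma_0-1$ are $O(|t|)$. At $a=a_t(z)$ we thus have $w=z+1\{U=T\}\kappa_3z^2/2+O(M^C\epsilon_n)$. Substitute this into \eqref{lat} and use $p_T=p_S+\kappa_3z^2/2$. \qed

\subsection{Proof of Theorem \ref{T1}}

Let $\Psi_n(\tau)=\E[\chi1_{\mathcal E}e^{i\tau U_{PI}}]$, which differs negligibly from $\E e^{i\tau U_{PI}}$. Put $\tau_n=\sqrt N/M^2$. Since $d<2L$, $Nh^d$ grows like a positive power of $n$. For small $\varepsilon$ we therefore have
\begin{equation}\label{overlap}
\tau_nh^{d/2}\ge M .
\end{equation}
This is the only use of the condition on $d$.

\paragraph{Step 1: $|\tau|\ge\tau_n$.} Condition on $\Pi_1$, which fixes $A=A_{\hat\delta}$ and $B=B_{\hat\delta}$. On $\mathcal E\cap\{|Y|\le M\}$ we have $U_{PI}=h^{d/2}\varphi(Y)$, where
\[
\varphi(y)=\sqrt n\,\frac{A/N-\theta e^{d\delta(y)}}{e^{d\delta(y)/2}\sigma_0/\sqrt N}\quad(U=S),\qquad
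\varphi(y)=\sqrt n\,\frac{A/N-\theta e^{d\delta(y)}}{\{(B-A^2/n)/N\}^{1/2}}\quad(U=T).
\]
On $[-M,M]$ we have $\varphi'\le-c$, and each derivative of $\varphi$ of positive order is bounded. The constants are deterministic. Integrate $\int e^{i\tau h^{d/2}\varphi(y)}\mathfrak f_1(y\mid\Pi_1)dy$ by parts $k$ times. Proposition \ref{P1} gives
\[
|\Psi_n(\tau)|\le C_kM(|\tau|h^{d/2})^{-k}.
\]
By \eqref{overlap}, $\int_{|\tau|\ge\tau_n}|\Psi_n|$ is negligible.

\paragraph{Step 2: reduction to sums for $|\tau|\le\tau_n$.} Let $\Theta=Y$, or $\Theta=e^{isY}$ with $|s|\le M$. By \eqref{ST},
\begin{equation}\label{repS}
\E[\Theta e^{i\tau S(t)}]=e^{i\tau r(t)m(t)}\Lambda_\Theta(t,(\tau r(t),0)).
\end{equation}
For $T$, define
\[
\Upsilon_t(z,w)=\chi_1(z/M)\chi_1(w/M)\Bigl[\exp\Bigl(i\tau\{z+m(t)\}\bigl\{(1+w/\sqrt N-z^2/n)^{-1/2}-1\bigr\}\Bigr)-1\Bigr].
\]
Outside an event of negligible probability, $e^{i\tau T(t)}=e^{i\tau(Z_t+m(t))}\{1+\Upsilon_t(Z_t,W_t)\}$. Since $|\tau|M^2/\sqrt N\le1$, the function $\Upsilon$ and each of its derivatives in $(t,z,w)$ are $O(|\tau|M^2/\sqrt N)$. Hence $\Upsilon_t(z,w)=\int\hat\Upsilon_t(u)e^{iu_1z+iu_2w}du$, with
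\[
|\partial_t^j\hat\Upsilon_t(u)|\le C_k|\tau|M^4N^{-1/2}(1+|u|)^{-k}\qquad(j\le2,\ k\ge0).
\]
Up to a negligible error, uniformly in $|t|\le1$,
\begin{equation}\label{repT}
\E[\Theta e^{i\tau T(t)}]=e^{i\tau m(t)}\Bigl\{\Lambda_\Theta(t,(\tau,0))+\int_{|u|\le M}\hat\Upsilon_t(u)\Lambda_\Theta(t,(\tau,0)+u)\,du\Bigr\}.
\end{equation}

\paragraph{Step 3: $M^3\le|\tau|\le\tau_n$.} By Lemma \ref{L2}, the right-hand sides of \eqref{repS} and \eqref{repT} are negligible for $\Theta=e^{isY}$. Formula \eqref{inv} with $F(y,\Pi_0)=e^{i\tau U(\delta(y))}$ shows that $\Psi_n(\tau)$ is negligible, uniformly in this range.

\paragraph{Step 4: $|\tau|\le M^3$.} By Lemma \ref{L3}(a), the right-hand sides of \eqref{repS} and \eqref{repT} are $O_2(1)$. Put $t_*=n^{-1/2}$, so that $\delta(y)=yt_*+O(M^2/n)$ for $|y|\le M$. Let
\[
F(y,\Pi_0)=e^{i\tau U(\delta(y))}-e^{i\tau U(0)}-y\{e^{i\tau U(t_*)}-e^{i\tau U(0)}\}.
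\]
Taylor's theorem, applied to those right-hand sides, gives $\E[F(y,\Pi_0)e^{isY}]=O(M^C/n)$. By \eqref{inv},
\[
\E e^{i\tau U_{PI}}=\E e^{i\tau U(0)}+\E[Ye^{i\tau U(t_*)}]-\E[Ye^{i\tau U(0)}]+O(M^C/n).
\]
The integral in \eqref{repT} is $O_2(N^{-1/2})$. Lemma \ref{L3}(b) therefore gives, for both statistics,
\[
\E[Ye^{i\tau U(t)}]=\sqrt nJ(t)+O_2(N^{-1/2})+\text{negligible},
\]
where
\[
J(t)=\exp\{i\tau r(t)m(t)-\tau^2r(t)^2/2\}\sum_{j=0}^2\beta_j(t)\{i\tau r(t)\}^j,\qquad \sqrt nJ=O_2(1).
\]
Consequently $\Psi_n(\tau)=\E e^{i\tau U(0)}+J'(0)+O\{M^C(nN)^{-1/2}\}$. Since $m(0)=0$ and $r(0)=1$,
\[
J'(0)=e^{-\tau^2/2}\sum_{j=0}^2\bigl\{(\dot\beta_j+j\dot r\beta_j)(i\tau)^j+\dot m\beta_j(i\tau)^{j+1}+\dot r\beta_j(i\tau)^{j+2}\bigr\}.
\]
For $k\ge1$, $(i\tau)^ke^{-\tau^2/2}$ is the Fourier--Stieltjes transform of $-\phi\He_{k-1}$. As $\dot\beta_0=0$, $J'(0)$ is the transform of $\phi\,\mathfrak p_U$. With Lemma \ref{L4} we obtain
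\[
\Psi_n(\tau)=\int e^{i\tau z}dF_U(z)+O(M^C\bar\epsilon_n),\qquad \bar\epsilon_n=N^{-3/2}+(nN)^{-1/2}.
\]

\paragraph{Step 5: inversion.} The modulus of the transform of $F_U$ has a negligible integral over $|\tau|\ge M^3$. By Steps 1, 3 and 4, this transform and $\Psi_n$ are at $L^1$ distance $O(M^C\bar\epsilon_n)$. Hence $\E[\chi1_{\mathcal E}1\{U_{PI}\in\cdot\}]$ has a density $\mathfrak f$ with $\sup|\mathfrak f-F_U'|=O(M^C\bar\epsilon_n)$. Both $\mathfrak f$ and $|F_U'|$ have negligible mass outside $[-M,M]$, and $\E(1-\chi1_{\mathcal E})$ is negligible. The total variation error is therefore $O(M^C\bar\epsilon_n)$, and $\varepsilon$ may be taken arbitrarily small. \qed

\subsection{Proof of Theorem \ref{T2}}

If $d<2L$, then $\sup|Q_{\omega_n}|$ is negligible and the coefficients of $q_U+\mathfrak p_U$ are $O(N^{-1}+n^{-1/2})$. The claim follows from Theorem \ref{T1}.

Let $d\ge2L$. Then $N\le C\sqrt n$, $h^{d/2}\le CN^{-1/2}$, and $\omega_n$ is bounded. We may assume $|z|\le M$. We first show that $\hat h$ can be treated as independent of the local data. Put
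\[
F(y,\Pi_0)=1\{U(\delta(y))\le z\}-1\{U(0)\le z\},\qquad |y|\le M .
\]
Write $t=\delta(y)$ and $R=A_t-A_0-a_t(z)+a_0(z)$. Outside an event of negligible probability, $F\ne0$ implies $|A_0-a_0(z)|\le|R|$. The convex sets in Assumption \ref{A4} give $\int\{K(e^{-t}u)-K(u)\}^2du\le C|t|$, so $\Var R\le CN|t|\le CM$. By \eqref{thr2}, $\E R=\sigma_tm(t)+o(1)=o(1)$. The Chebyshev and Berry--Esseen inequalities yield
\begin{equation}\label{F2}
\E F(y,\Pi_0)^2\le\P(|R|>N^{1/6})+\P(|A_0-a_0(z)|\le N^{1/6})+\text{negligible}\le CMN^{-1/3}.
\end{equation}

Next let $\Gamma(\Pi_0)=\E[e^{isY}\mid\Pi_0]$. Replace $X_1$ by an independent copy $X_1'$, and denote the resulting variables by $Y'$ and $\Pi_0'$. Then
\[
\Gamma(\Pi_0)-\Gamma(\Pi_0')=\E[e^{isY}-e^{isY'}\mid\Pi_0,\Pi_0'].
\]
This vanishes unless $\Pi_0\ne\Pi_0'$, an event that depends only on $(X_1,X_1')$ and has probability $O(h^d)$. By \eqref{psi} and the boundedness of $\psi_1$, $\E[(Y-Y')^2\mid X_1,X_1']\le C/n$. The entries of $\Pi_0$ are independent, so the Efron--Stein inequality gives
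\[
\E|\Gamma-\E\Gamma|^2\le\frac n2\,\E|\Gamma(\Pi_0)-\Gamma(\Pi_0')|^2\le Cs^2h^d .
\]
Together with \eqref{F2} and the Cauchy--Schwarz inequality, this shows that
\[
\E[F(y,\Pi_0)e^{isY}]=\E F(y,\Pi_0)\,\E e^{isY}+O(M^CN^{-2/3}),\qquad |s|\le M .
\]
Apply \eqref{inv} to $F$ and to the deterministic function $y\mapsto\E F(y,\Pi_0)$, and compare the results. We obtain
\[
\P(U_{PI}\le z)=\int_{|y|\le M}\P(U(\delta(y))\le z)\,\P(Y\in dy)+O(M^CN^{-2/3}).
\]

Now insert Proposition \ref{P2}. It remains to average $Q_0(a_{\delta(Y)}(z)/\lambda)$. By \eqref{thr2}, on $\{|Y|\le M\}$,
\[
a_{\delta(Y)}(z)/\lambda=a_0(z)/\lambda+\omega_n\tilde Y,\qquad \tilde Y=Y/\sigma_{PI}+O(M^Cn^{-c}),
\]
with a deterministic error bound that is uniform in $z$. Set $\tilde Y=0$ elsewhere. By Lemma \ref{L1}(c), the Kolmogorov distance between $\tilde Y$ and $\mathcal N$ is $O(M^Cn^{-c})$. The function $y\mapsto Q_0(w+\omega_ny)$ is bounded and has variation $O(M)$ on $|y|\le CM$, uniformly in $w$. Hence $\E Q_0(w+\omega_n\tilde Y)=Q_{\omega_n}(w)+O(M^Cn^{-c})$ uniformly in $w$. Taking $\varepsilon$ small completes the proof. \qed

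\subsection{Proof of Corollary \ref{C1}}

For $0<\omega<\infty$, $1+Q_\omega'$ is a wrapped normal density. By Jacobi's triple product it equals
\[
\prod_{k\ge1}(1-q^{2k})(1+2q^{2k-1}\cos2\pi w+q^{4k-2}),\qquad q=e^{-2\pi^2\omega^2},
\]
so it decreases strictly on $[0,1/2]$. Thus the odd periodic function $Q_\omega$ is strictly concave on $[0,1/2]$, vanishes at both ends, and lies in $(0,1/2)$ between them. In particular, $\frac12\int_0^1|Q_\omega'|=2\sup Q_\omega$.

(i) It follows that $|Q_{\omega_n}-Q_0|\le1/2$, with equality at the integers. There are points $z_n\to0$ at which $a_0(z_n)/\lambda$ is an integer. Subtract Proposition \ref{P2} from Theorem \ref{T2}, and use $\sqrt N\lambda/\sigma_0\to\lambda_*$.

(ii) Since $p_U$ is even, the plug-in coverage error is
\[
\lambda\sigma_0^{-1}\phi(z)\{Q_{\omega_n}(a_0(z)/\lambda)-Q_{\omega_n}(a_0(-z)/\lambda)\}+o(N^{-1/2}).
\]
The same formula holds for $U(0)$ with $Q_0$, taking a left limit in the second term. We have $\sup|Q_{\omega_n}|\to\Delta/2$, and $Q_{\omega_n}\to Q_\omega$ locally uniformly off the integers. It therefore suffices to show that every point of $(\R/\mathbb Z)^2$ is a limit point of $(a_0(z),a_0(-z))/\lambda$.

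By \eqref{thr2}, $a_0(\pm z)=N\theta\pm z\sigma_0+\text{const}+o(1)$. Regard $N\theta$ and $\sigma_0$ as smooth functions of a real variable $N$. Their derivatives tend to $f(x)$ and $0$, and $\sigma_0\to\infty$. Choose a large $N$ at which $z\sigma_0/\lambda$ has a prescribed value modulo $1$. Then increase $N$ by a bounded amount until $N\theta/\lambda$ has a prescribed value modulo $1$; this changes $\sigma_0$ by $o(1)$. Finally, round to an integer sample size. This changes $N$ by $o(1)$, because $N$ is proportional to $n^{2L/(2L+d)}$.

(iii) The variable $S(0)$ is discrete, which gives the second claim. For $d<2L$, the first claim follows from Theorem \ref{T1}. For $d>2L$, we have $S_{PI}=(A_{\hat\delta}-N\theta)/\sigma_0+O_p(h^{d/2})$ and $h^{d/2}=o(N^{-1/2})$. With probability tending to one, $S_{PI}$ is then within $o(N^{-1/2})$ of a deterministic lattice of span $\lambda/\sigma_0$. The normal measure of this neighbourhood tends to zero.

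Let $d=2L$. The representation in Step 1 of A.3 does not use $d<2L$. By a change of variables, it shows that $\E[\chi1_{\mathcal E}1\{S_{PI}\in\cdot\}]$ has a density $\mathfrak f$ with
\[
\|\mathfrak f'\|_1\le h^{-d/2}\,\E\Bigl[1_{\mathcal E}\int|\partial_y(\mathfrak f_1/\varphi')|\,dy\Bigr]\le CM\sqrt N .
\]
Let $\bar{\mathfrak f}$ be the derivative of the approximation in Theorem \ref{T2}, so that $\|\bar{\mathfrak f}'\|_1\le C\sqrt N$. Average both functions over moving intervals of length $N^{-1/2}M^{-2}$. This changes each by $O(1/M)$ in $L^1$. By Theorem \ref{T2}, the two averages differ uniformly by $O(M^2n^{-c})$. The tails beyond $\pm M$ are negligible, so $\|\mathfrak f-\bar{\mathfrak f}\|_1\to0$ for small $\varepsilon$. Finally, averaging the periodic factor gives
\[
\frac12\|\bar{\mathfrak f}-\phi\|_1=\frac12\int\phi(z)\Bigl|Q_\omega'\Bigl(\frac{N\theta+z\sigma_0}\lambda\Bigr)\Bigr|dz+o(1)\to\frac12\int_0^1|Q_\omega'|=\Delta .
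\]
\qed

\section{Lemmas}

Assumptions \ref{A1}--\ref{A3} are in force. Lemma \ref{L1}(d) does not use Assumption \ref{A3}.

\begin{lemma}\label{L1}
Let $2\le p<\infty$.
\begin{enumerate}
\item[(a)] The open set $\{f>0,\ \nabla g\ne0\}$ is not empty, and $\sigma_{PI}>0$.
\item[(b)] A second-order $U$-statistic with kernel bounded by $\kappa$ differs from its mean by at most $C_p\kappa/\sqrt n$ in $L^p$.
\item[(c)] $\|Y\|_p\le C_p$ and $\sup_y|\P(Y\le\sigma_{PI}y)-\Phi(y)|=O(n^{-c})$. Also $\|Y-\E[Y\mid X_{k+1},\dots,X_n]\|_p\le C_p\sqrt{k/n}$.
\item[(d)] On $|t|\le1$, the functions $h^{-d}\E K_t(X_1)$, $(\sigma_t^2/N)^{\pm1}$, $m$, $r$ and each of their derivatives are bounded, and $r\to1$ uniformly. Moreover, $\|Z_t\|_p+\|W_t\|_p\le C_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise $\nabla g$ vanishes on $\{f>0\}$ and on the interior of $\{f=0\}$. The union of these sets is dense, so $g$ is constant. As $g\in L^2$, this forces $g=0$, contradicting $I>0$.

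(b) Martingale differences satisfy $\|\sum d_j\|_p^2\le C_p\sum\|d_j\|_p^2$. Applying this twice, the sum of a bounded degenerate kernel over any set $\mathcal P$ of pairs $i<j$ has $L^p$ norm at most $C_p|\mathcal P|^{1/2}$ times the bound on the kernel. Now use the Hoeffding decomposition.

(c) By that bound and \eqref{psi}, $Y=2n^{-1/2}\sum_i\psi_1(X_i)+O(n^{-c})$ in $L^p$. Since $4\Var\psi_1(X_1)=\sigma_{PI}^2+O(b^{L_p})$, the first two claims follow from the martingale and Berry--Esseen inequalities. The difference in the third claim consists of $k$ linear terms and at most $kn$ degenerate terms, to which the same bounds apply.

(d) We have $\E K_t(X_1)^j=h^de^{dt}\int K(u)^jf(x+he^tu)du$. By Taylor's theorem and the vanishing moments, $\int K(u)f(x+he^tu)du-\theta$ and its $t$-derivatives are $O(h^L)$. Since $\sqrt Nh^L$ is constant, the deterministic claims follow. The moment bounds follow from Rosenthal's inequality, because $|\xi_t|\le CN^{-1/2}$ and $n\E\xi_t^2=1$.
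\end{proof}

In the next two lemmas, $\eta_t=u_1\xi_t+u_2\sqrt N(\xi_t^2-1/n)$. Thus $\E\eta_t(X_1)=0$ and $\Lambda_\Theta(t,u)=\E[\Theta\prod_ie^{i\eta_t(X_i)}]$. Put $\gamma_t=\E e^{i\eta_t(X_1)}$.

\begin{lemma}\label{L2}
For $\Theta=e^{isY}$, $\Lambda_\Theta(t,u)$ is negligible, uniformly in $|t|\le1$, $|s|\le M$, $|u_2|\le M$ and $M^3/2\le|u_1|\le2\sqrt N/M^2$.
\end{lemma}
\begin{proof}
In this range $\sup|\eta_t|\to0$ and $(n\E\eta_t^2)^{1/2}\ge|u_1|-C|u_2|\ge M^3/4$. Hence $|\gamma_t|\le\exp(-cM^6/n)$. Let $k=\lceil n/M^4\rceil$ and $\bar Y=\E[Y\mid X_{k+1},\dots,X_n]$. Expand $e^{is(Y-\bar Y)}$ in powers of degree less than $l$. By Lemma \ref{L1}(c), the expected remainder is $O(M^{-l})$. The $j$th power is a sum of polynomially many terms, each polynomially bounded and involving at most $2j$ observations. For each term, at least $k-2l$ of the first $k$ observations factor out of the expectation. They contribute at most $|\gamma_t|^{k-2l}\le e^{-cM^2}$. Thus $\Lambda_\Theta=O(M^{-l})$ for every $l$.
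\end{proof}

\begin{lemma}\label{L3}
Let $u=u(t)$ be a curve in $\R^2$ which, with its first two derivatives, is $O(M^3)$.
\begin{enumerate}
\item[(a)] If $\Theta=Y$, or $\Theta=e^{isY}$ with $|s|\le M$, then $\Lambda_\Theta(t,u(t))=O_2(1)$.
\item[(b)] We have $\sqrt n\beta_j(t)=O_2(1)$. If $u_2\equiv0$, then
\[
\Lambda_Y(t,u(t))=\sqrt n\,e^{-u_1^2/2}\sum_{j=0}^2\beta_j(t)(iu_1)^j+O_2(N^{-1/2}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Call $\zeta_t(y)=\zeta^0(t)+\zeta^1(t,K_t(y))$ \emph{local of size $\epsilon$} if $\zeta^0=O_2(h^d\epsilon)$, $\zeta^1(t,0)=0$, and $\zeta^1(t,k)=O_2(\epsilon)$ uniformly in $|k|\le\sup|K|$. In the identity
\begin{equation}\label{sub}
\E[\zeta^1(t,K_t(X_1))\varphi(X_1)]=h^de^{dt}\int_{|v|\le1}\zeta^1(t,K(v))\,(\varphi f)(x+he^tv)\,dv,
\end{equation}
no derivative in $t$ falls on $K$. For local $\zeta,\tilde\zeta$ of sizes $\epsilon,\tilde\epsilon$, it follows that
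\begin{equation}\label{loc}
\E[\zeta_t(X_1)\varphi(X_1)]=O_2(h^d\epsilon\|\varphi\|_*),\qquad
\E[\zeta_t(X_1)\tilde\zeta_{t'}(X_2)\varphi(X_1,X_2)]=O_2(h^{2d}\epsilon\tilde\epsilon\|\varphi\|_*).
\end{equation}
The second bound refers to derivatives of total order at most two in $(t,t')$.

By Lemma \ref{L1}(d) and $\sqrt N/n=h^dN^{-1/2}$, both $\xi_t$ and $\eta_t$ are local of size $N^{-1/2}$. Put $e_j(a)=e^{ia}-\sum_{l<j}(ia)^l/l!$. For $j\ge1$, $e_j(\eta_t)$ is local of size $N^{-j/2}$. In particular, $\gamma_t-1=\E e_2(\eta_t)=O_2(1/n)$.

(a) Let $\Lambda(t_1,\dots,t_n)=\E[\Theta\prod_ie^{i\eta_{t_i}(X_i)}]$. This function is symmetric, and it is $C^2$ by \eqref{sub} applied in each coordinate. Its first two derivatives along the diagonal are
\begin{equation}\label{diag}
n\partial_1\Lambda\qquad\text{and}\qquad n\partial_1^2\Lambda+n(n-1)\partial_1\partial_2\Lambda .
\end{equation}
Write $Y=Y^\circ+\ell(X_1)+\ell(X_2)+c_n\psi(X_1,X_2)$, where $c_n=\sqrt n\binom n2^{-1}$, $\ell(y)=c_n\sum_{j\ge3}\psi(y,X_j)$, and $Y^\circ$ depends only on $X_3,\dots,X_n$. By \eqref{psi} and the bounds on $\psi_1$,
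\[
\sup_y\|h^{|\alpha|}\partial^\alpha\ell(y)\|_p\le C_pn^{-1/2}\quad(|\alpha|\le2),\qquad \|c_n\psi\|_*\le C/n .
\]
With $\alpha_i=e^{is\ell(X_i)}-1$, we also have
\[
e^{isY}=e^{isY^\circ}\bigl[1+\alpha_1+\alpha_2+\bigl\{\alpha_1\alpha_2+(1+\alpha_1)(1+\alpha_2)(e^{isc_n\psi(X_1,X_2)}-1)\bigr\}\bigr].
\]
For either choice of $\Theta$, therefore,
\[
\E\Bigl[\Theta\prod_{i\ge3}e^{i\eta_{t_i}(X_i)}\Bigm|X_1,X_2\Bigr]=\varphi_0+\varphi_1(X_1)+\varphi_1(X_2)+\varphi_2(X_1,X_2),\qquad \|\varphi_j\|_*=O(M^Cn^{-j/2}),
\]
where $\varphi_0$ is a constant. Multiply by $\{1+e_1(\eta_{t_1}(X_1))\}\{1+e_1(\eta_{t_2}(X_2))\}$ and take expectations. Use \eqref{loc}, $h^dN^{-1/2}\le n^{-1/2}$ and $\E e_1(\eta_t)=O_2(1/n)$. The terms with no factor $e_1$ do not depend on $(t_1,t_2)$. Those with one such factor depend on only one of $t_1,t_2$ and are $O_2(1/n)$. Those with two are $O_2(n^{-2})$. Hence both expressions in \eqref{diag} are $O(M^C)$. Finally, $|\Lambda|\le\E|\Theta|\le C$.

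(b) We have $\beta_1(t)=2\E[\psi_1\xi_t]$ and $\beta_2(t)=\E[\psi_2(X_1,X_2)\xi_t(X_1)\xi_t(X_2)]$. The first claim follows from \eqref{psi} and \eqref{loc}. By independence and degeneracy,
\[
n^{-1/2}\Lambda_Y=\gamma_t^n\beta_0+2\gamma_t^{n-1}\E[\psi_1e_1(\eta_t)]+\gamma_t^{n-2}\E[\psi_2(X_1,X_2)e_1(\eta_t(X_1))e_1(\eta_t(X_2))].
\]
Substitute $e_1(\eta_t)=iu_1\xi_t+e_2(\eta_t)$. By \eqref{loc}, the terms containing $e_2$ are $O_2(h^dN^{-1}+n^{1/2}h^{2d}N^{-3/2})=O_2\{(nN)^{-1/2}\}$. Also
\[
\gamma_t=1-u_1^2/(2n)+\E e_3(\eta_t)=1-u_1^2/(2n)+O_2(n^{-1}N^{-1/2}).
\]
Hence $\gamma_t^{n-j}=e^{-u_1^2/2}+O_2(N^{-1/2})$ for $j\le2$, which proves (b).
\end{proof}

\begin{lemma}\label{L4}
Uniformly in $|\tau|\le M^3$,
\[
\E e^{i\tau U(0)}=\int e^{i\tau z}\,d\{\Phi+\phi(p_U+q_U)\}(z)+O\{M^C(N^{-3/2}+n^{-1})\}.
\]
\end{lemma}
\begin{proof}
This is the classical calculation, and it needs no Cram\'er condition at these frequencies. Let $\approx$ denote equality up to the stated error. Write $\xi=\xi_0(X_1)$, $Z=Z_0$ and $V=W_0/\sqrt N$. For complex $a$ with $|a-i\tau|\le1$ and $j\le2$, Taylor's theorem gives
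\begin{gather*}
(\E e^{a\xi})^{n-j}\approx e^{a^2/2}\{1+\kappa_3a^3/6+\kappa_4a^4/24+\kappa_3^2a^6/72\},\\
n\E[(\xi^2-1/n)e^{a\xi}]\approx\kappa_3a+\kappa_4a^2/2,\qquad n\E[(\xi^2-1/n)^2e^{a\xi}]\approx\kappa_4 .
\end{gather*}
The first line proves the claim for $S$. By independence,
\[
\E[Ve^{aZ}]\approx e^{a^2/2}(\kappa_3a+\kappa_4a^2/2+\kappa_3^2a^4/6),\qquad \E[V^2e^{aZ}]\approx e^{a^2/2}(\kappa_4+\kappa_3^2a^2).
\]
By Cauchy's formula these relations may be differentiated at $a=i\tau$, and each derivative inserts a factor $Z$. Expand \eqref{ST} on the event $\{|Z|,|W_0|\le M\}$, whose complement has negligible probability. At $a=i\tau$ we obtain
\begin{align*}
\E e^{aT(0)}&\approx\E\Bigl[e^{aZ}\Bigl(1-\frac a2ZV+\frac{3a}8ZV^2+\frac{a^2}8Z^2V^2\Bigr)\Bigr]\\
&\approx e^{a^2/2}\Bigl\{1-\kappa_3\Bigl(\frac a2+\frac{a^3}3\Bigr)-\frac{\kappa_4a^4}{12}+\kappa_3^2\Bigl(a^2+\frac{2a^4}3+\frac{a^6}{18}\Bigr)\Bigr\}.
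\end{align*}
This is the transform of $\Phi+\phi(p_T+q_T)$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22, 2442--2485.
\item Bobkov, S. G. and Marsiglietti, A. (2019). Local limit theorems for smoothed Bernoulli and other convolutions. arXiv:1901.02984.
\item Brown, L. D., Cai, T. T. and DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. \emph{Annals of Statistics}, 30, 160--201.
\item Callaert, H., Janssen, P. and Veraverbeke, N. (1980). An Edgeworth expansion for $U$-statistics. \emph{Annals of Statistics}, 8, 299--312.
\item Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. \emph{Journal of the American Statistical Association}, 113, 767--779.
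\item Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. \emph{Bernoulli}, 19, 1268--1293.
\item Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Mathematica}, 77, 1--125.
\item Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. \emph{Statistics}, 22, 215--232.
\item Hall, P. and Kang, K.-H. (2001). Bootstrapping nonparametric density estimators with empirically chosen bandwidths. \emph{Annals of Statistics}, 29, 1443--1468.
\item Hall, P. and Marron, J. S. (1987). Estimation of integrated squared density derivatives. \emph{Statistics \& Probability Letters}, 6, 109--115.
\item Imai, S. and Nishiyama, Y. (2022). Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth. arXiv:2210.01411.
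\item Lahiri, S. N. (1993). Bootstrapping the Studentized sample mean of lattice variables. \emph{Journal of Multivariate Analysis}, 45, 247--256.
\item Nishiyama, Y. and Robinson, P. M. (2000). Edgeworth expansions for semiparametric averaged derivatives. \emph{Econometrica}, 68, 931--979.
\item Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. \emph{Annals of Statistics}, 9, 1187--1195.
\item Zhang, Y. and Xia, D. (2022). Edgeworth expansions for network moments. \emph{Annals of Statistics}, 50, 726--753.
\end{list}

\end{document}
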